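# Convex and Stable Models of Homogenized Plasticity with Polynomially Many Internal Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homogenizing an elasto-plastic or elasto-viscoplastic composite gives a law with convex potentials and infinitely many internal variables. We show that polynomially many variables suffice, without giving up convexity. The setting is small strain, quadratic stored energy, an arbitrary convex flow potential and a finite time interval. For every measurable periodic microstructure, in every dimension, a model of the same convex form with $O(\delta^{-4}\log^2(1/\delta))$ internal variables reproduces the stress to accuracy $\delta$ for all strain rates in the unit ball of $L^2$. For $M$ strain rates of BV norm at most one, $O(\delta^{-5/2}\log(M/\delta))$ variables suffice, and $O(\delta^{-2}\log(M/\delta))$ suffice if the flow rule need only be monotone. The last exponent is optimal. We construct a three-dimensional laminate for which every monotone model needs $\delta^{-2}$ variables, up to logarithms, on the unit ball of $C^s$ strain rates. Unconstrained recurrent models need only $O(\delta^{-1/s})$ there. The results count internal variables; they do not bound network size or training cost.

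## 1. Introduction

The stress in an inelastic composite depends on the plastic strain at every point of its unit cell. Homogenization preserves the convex structure of the constituents, but turns their few internal variables into fields [22]. A macroscale computation can carry only finitely many numbers per material point, so these fields must be compressed.

Bhattacharya, Cao, Stepaniants, Stuart and Trautner [5] learn such a compression with a recurrent neural operator. They prove universal approximation for one-dimensional linear Kelvin–Voigt materials, and treat one-dimensional viscoplasticity numerically. The central step of their proof replaces the composite by another *material*, one with polynomially many internal variables. That step uses explicit formulae special to the linear one-dimensional problem.

We ask whether the same can be done for nonlinear materials in any dimension. Storing a compressed strain history gives an accurate model, but discards the convexity on which stability rests. Expanding the cell fields in a basis keeps convexity, but the span of a net of reachable fields gives only an exponential bound on the dimension.

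We instead take random linear *measurements* of the cell fields as internal variables. Convex evolution is governed by inequalities between inner products, and random measurements nearly preserve them. The work lies in making these inequalities exact again without disturbing the dynamics.

Subsection 1.1 lists the contributions, Subsection 1.2 reviews related work, and Subsection 1.3 fixes notation.

### 1.1. Contributions and Paper Overview

Under Assumptions 2.1, with the stiffness bound and the time horizon normalized to one, we prove the following.

- **(C1)** Every homogenized law is approximated to accuracy $\delta$, on the $L^2$ unit ball of strain rates, by a convex model with $O(\delta^{-4}\log^2(1/\delta))$ internal variables (Theorem 3.4). The constant is independent of the geometry, the contrast and the flow rule. Rate independence is preserved, and the internal variables determine the microscopic stress to the same accuracy.
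- **(C2)** For $M$ strain rates in the BV unit ball, a monotone model needs at most $O(\delta^{-2}\log(M/\delta))$ variables and a convex model at most $O(\delta^{-5/2}\log(M/\delta))$ (Theorem 4.4). For Lipschitz flow rules, convex models also reach the exponent $2$.
- **(C3)** For one fixed laminate, every monotone model needs $\delta^{-2}$ variables, up to logarithms, on a set of $O(\delta^{-4})$ smooth strain rates (Theorem 5.2). Hence $2$ is the optimal exponent for monotone models in (C2), and stability can be far more expensive than accuracy alone.

Section 2 defines the models and shows how their structure controls macroscale errors. Sections 3, 4 and 5 prove (C1), (C2) and (C3). Appendix A states the standard tools used.

### 1.2. Literature Review

**Internal Variables and Homogenization.** Convex two-potential models are the generalized standard materials of Halphen and Nguyen [11]. The wider monotone class is studied by Alber [1], and both satisfy Drucker's stability inequality [9]. Transformation field analysis and its nonuniform version [10, 16] reduce the homogenized law by expanding the plastic strain in modes. We know of no earlier polynomial bound for convex reduced models that is uniform over microstructures.

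**Learned Constitutive Models.** Recurrent neural operators learn internal variables from data [5, 15]. Thermodynamic structure is imposed through potentials in [13, 19], and through laminates in deep material networks; see [17]. Ortiz and Pedregal [18] give sharp bounds for encoding elastic–plastic histories by finitely many pieces. Our question differs in requiring the surrogate itself to be a convex or monotone material.

**Random Dimension Reduction.** The Johnson–Lindenstrauss lemma [12] has been used to accelerate Galerkin reduction [3] and to compress state-affine systems [8]. Cohen, DeVore, Petrova and Wojtaszczyk [7] combine it with Kirszbraun's theorem, as we do in Lemma 4.2. We also borrow four other ideas:

- Rulla's energy argument for implicit time stepping [21], in Lemma 4.1;
- Rockafellar's construction of a potential [20], with an estimate in the spirit of Ball's Markov type [4], in Lemma 4.3;
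- rotation by successive projections, as in [14], in Section 5;
- the rank bound for nearly orthonormal vectors, as in [2], in Theorem 5.2.

### 1.3. Notation

**Constants.** Throughout, $0<\delta\le1/2$. The letters $C,c$ denote positive absolute constants, and subscripts indicate further dependence. The space $\mathbb S$ of symmetric $d\times d$ matrices has dimension $m$. The symmetric gradient is $e(u)$.

**Loads.** A *load* is a strain rate $v=\dot{\bar\epsilon}:[0,1]\to\mathbb S$, with $\bar\epsilon(0)=0$. For integers $s\ge1$, put
$$
\mathcal B=\{\|v\|_{L^2}\le1\},\quad 
\mathcal B_{BV}=\{\|v\|_\infty+\operatorname{Var}v\le1\},\quad
\mathcal B_s=\Big\{\sum_{j=0}^s\|v^{(j)}\|_\infty\le1\Big\}.
$$
Then $\mathcal B_s\subset\mathcal B_{BV}\subset\mathcal B$.

**Gaussian Width.** For a bounded subset $S$ of a Hilbert space, let
$$
w(S)=\sup_E\ \mathbb E\sup_{y\in S}\langle G_E,y\rangle,
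$$
where $E$ ranges over finite-dimensional subspaces and $G_E$ is a standard Gaussian vector in $E$.

## 2. Homogenized and Approximate Constitutive Laws

### 2.1. Homogenized Constitutive Law

Let $\sigma$ be the stress, $\epsilon_p$ the plastic strain, and $\chi\in\mathbb R^k$ a vector of hardening forces, where $k=0$ is allowed. The cell problem on $\mathbb T^d$, with zero initial data, is
$$
\operatorname{div}\sigma=0,\qquad 
\mathsf C^{-1}\dot\sigma+\dot\epsilon_p=v+e(\dot u),\qquad
(\dot\epsilon_p,-\mathsf H^{-1}\dot\chi)\in\partial\psi(y,\sigma,\chi). \tag{2.1}
$$
The homogenized law is $\Psi_0:v\mapsto\bar\sigma=\int\sigma\,dy$.

**Assumptions 2.1.** The fields $\mathsf C$ and $\mathsf H$ are measurable, symmetric, bounded and uniformly positive definite, with $\mathsf C\le\mathrm{Id}$. The potential $\psi(y,\cdot)$ takes values in $[0,\infty]$, is convex and lower semicontinuous, and vanishes at $0$. It depends measurably on $y$, in the sense of normal integrands.

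This covers the power law of [5], Perzyna viscoplasticity, small-strain crystal plasticity, and associative plasticity with or without linear hardening. The normalization is a choice of units. With stiffness bound $E$, horizon $T$ and root mean square strain rate $V$, accuracy $\delta$ means a stress error $\delta EVT$.

Let $\mathcal H$ be the space of $x=(\sigma,\chi)\in L^2$ with $\operatorname{div}\sigma=0$, and set
$$
|x|^2=\int\sigma:\mathsf C^{-1}\sigma+\chi\cdot\mathsf H^{-1}\chi,\qquad 
\phi(x)=\int\psi(y,x(y)),\qquad B^*x=\int\sigma .
$$
Then $\|B\|\le1$. Testing (2.1) against $\mathcal H$ eliminates $u$ and gives
$$
\dot x+\partial\phi(x)\ni Bv,\qquad x(0)=0,\qquad\bar\sigma=B^*x. \tag{2.2}
$$
We take this usual stress formulation as the definition of $\Psi_0$.

### 2.2. Convex and Monotone Models

**Definition 2.2.** A *monotone model* consists of a Hilbert space $\mathcal H$, a maximal monotone operator $A$ with $0\in A(0)$, and a linear map $B:\mathbb S\to\mathcal H$. Its law is
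$$
\dot x+A(x)\ni Bv,\qquad x(0)=0,\qquad \Psi(v)=B^*x .
$$
The model is *convex* if $A=\partial\phi$, with $\phi\ge0$ convex and lower semicontinuous and $\phi(0)=0$. It has $L=\dim\mathcal H$ internal variables. It has *accuracy $\delta$* on a set of loads if $\sup_t|\Psi(v)(t)-\Psi_0(v)(t)|\le\delta$ for each $v$ in the set.

In the variable $z=B\bar\epsilon-x$, the model reads $\bar\sigma=B^*(B\bar\epsilon-z)$ and $\dot z\in A(B\bar\epsilon-z)$. This is the recurrent form used in [5]. A convex model is a generalized standard material with free energy $\frac12|B\bar\epsilon-z|^2$ and dissipation potential $\phi^*$.

Write $x_v$ for the solution, $\sigma_v=B^*x_v$, and $g_v=Bv-\dot x_v\in A(x_v)$.

**Lemma 2.3.** *Every monotone model satisfies*
$$
\tfrac12|x_v-x_{v'}|^2\Big|_{t_0}^{t_1}\le\int_{t_0}^{t_1}(\sigma_v-\sigma_{v'}):(v-v')\,dt\qquad(t_0\le t_1). \tag{2.3}
$$
*If $\|B\|\le1$, then:*

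- *(a) $\sup_t|x_v-x_{v'}|\le\|v-v'\|_{L^1}$.*
- *(b) For $v\in\mathcal B_{BV}$, we have $|\dot x_v|\le1$ and $|g_v|\le2$ almost everywhere.*
- *(c) For a convex model and $v\in L^2$, we have $\phi(x_v(t))=\int_0^t\langle g_v,\dot x_v\rangle$ and $\|\dot x_v\|_{L^2}^2+\|g_v\|_{L^2}^2\le\|v\|_{L^2}^2$.*

*Proof.* Existence, uniqueness, (2.3), (a) and the chain rule in (c) are in [6, Chapter III]. For (b), apply (a) to $v$ and its delay by $h$, extended by zero. These loads are within $h$ in $L^1$. For the last inequality, expand $|Bv|^2=|\dot x_v+g_v|^2$ and use $\phi\ge0$. ∎

Our reduced models all have the following form. Let $P_0$ and $P$ be the orthogonal projections onto $\operatorname{ran}B$ and onto a finite-dimensional subspace $E\perp\operatorname{ran}B$. Given a linear map $\Gamma:E\to\mathbb R^N$, set
$$
\Pi x=(P_0x,\Gamma Px),\qquad B_L=\Pi B,\qquad Q(a,b)=\langle\Pi a,\Pi b\rangle-\langle a,b\rangle. \tag{2.4}
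$$
The reduced state $\xi$ lies in $\operatorname{ran}B\oplus\mathbb R^N$, so $L\le m+N$. Since $B_L^*\Pi=B^*$, we have $\|B_L\|\le1$, and the stress error is at most $|\xi-\Pi x|$.

### 2.3. Deployment at the Macroscale

Let $\mathcal D$ be a bounded Lipschitz domain, let $\rho,\nu>0$, and let $f\in L^2$. Consider the velocity problem with a Kelvin–Voigt viscosity,
$$
\rho\,\partial_tU=\operatorname{div}\big(\nu e(U)+\Psi(e(U))\big)+f,\qquad U|_{t=0}=0,\qquad U|_{\partial\mathcal D}=0. \tag{2.5}
$$

**Proposition 2.4.** *Problem (2.5) has a unique weak solution for every monotone model. Let $U_0$ and $U_L$ be the solutions for $\Psi_0$ and for a monotone model $\Psi_L$. If $\Psi_L$ has accuracy $\delta$ on the load $e(U_0)(\mathbf x,\cdot)$ for almost every $\mathbf x\in\mathcal D$, then*
$$
\|e(U_0-U_L)\|_{L^2(\mathcal D\times(0,1))}\le|\mathcal D|^{1/2}\delta/\nu .
$$

*Proof.* We have $|\Psi(v)(t)-\Psi(v')(t)|\le\|B\|^2\int_0^t|v-v'|$. So iteration on the linear parabolic problem is a contraction in an exponentially weighted norm, which gives well-posedness. Now subtract the two equations and test with $U_0-U_L$. By (2.3), $\Psi_L$ is monotone on $L^2(0,1)$. Hence
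$$
\nu\|e(U_0-U_L)\|^2\le\big\langle(\Psi_L-\Psi_0)(e(U_0)),\,e(U_0-U_L)\big\rangle,
$$
and Cauchy–Schwarz concludes. ∎

Accuracy is thus needed only on the loads of the true solution. The surrogate simulation may leave that set.

## 3. Convex Approximation for All Square-Integrable Loads

We first bound the Gaussian width of the reachable states. We then choose the measurements and define the reduced potential by constrained minimization.

### 3.1. Size of the Reachable Set

**Lemma 3.1.** *For each $n\ge1$ there is a set $\mathcal V_n\subset2\mathcal B$ with $\log|\mathcal V_n|\le Cmn$ and the following property. For each $v\in\mathcal B$ there is $v'\in\mathcal V_n$ such that $\sup_t|x_v-x_{v'}|\le6n^{-1/2}$ in every convex model with $\|B\|\le1$.*

*Proof.* Put $h=1/n$. Round each $\bar\epsilon(jh)$ to the lattice $hm^{-1/2}\mathbb Z^m$, with error at most $h/2$. Interpolate linearly to obtain $\bar\epsilon'$, and let $v'$ be its derivative. Then $\|v'\|_{L^2}\le2$. The $n$ values of $\sqrt m\,v'$ form a point of $\mathbb Z^{mn}$ of norm at most $2\sqrt{mn}$. By volume comparison there are at most $C^{mn}$ such points.

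The difference $\Delta\epsilon=\bar\epsilon-\bar\epsilon'$ satisfies $\|\Delta\epsilon\|_{L^2}\le2h$ and $\|\Delta\epsilon\|_\infty\le2\sqrt h$. By Lemma 2.3(c), $\|\dot\sigma_v-\dot\sigma_{v'}\|_{L^2}\le3$. Integrating (2.3) by parts gives
$$
\tfrac12|x_v(t)-x_{v'}(t)|^2\le2\sqrt h\,|x_v(t)-x_{v'}(t)|+6h,
$$
and the bound follows. ∎

For the rest of this section, fix $n=\lceil\delta^{-2}\rceil$ and define
$$
X=\{x_v(t):v\in\mathcal V_n,\ t\in[0,1]\},\qquad K=\overline{\operatorname{conv}}\,X,\qquad T=K-K .
$$
These sets are compact and contain $0$.

**Lemma 3.2.** *$w(T)\le W:=C\sqrt m\log(1/\delta)$.*

*Proof.* The set $X$ consists of $|\mathcal V_n|$ curves of length at most $2$ starting at $0$. By the proof of Lemma 3.1 with all loads doubled, for each $j$ it also lies within $12j^{-1/2}$ of $|\mathcal V_j|$ curves of length at most $4$. Its covering numbers therefore satisfy
$$
\log\mathcal N(X,r)\le Cm\min(r^{-2},n)+\log(C/r),\qquad0<r\le4 .
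$$
Dudley's inequality (A1) gives $w(X)\le C\sqrt m\log n$. Finally, $w(T)\le2w(K)=2w(X)$. ∎

### 3.2. Random Measurements

**Lemma 3.3.** *There is a map $\Pi$ of the form (2.4), with $N\le CW^2\delta^{-4}$, such that*
$$
|y|\le|\Pi y|+2\delta\quad(y\in T),\qquad
\int_0^1\sup_{y\in T}\frac{|Q(g_v(t),y)|}{\delta+|y|}\,dt\le3\delta\quad(v\in\mathcal V_n). \tag{3.1}
$$

*Proof.* By compactness, choose $E$ so that $|y-P_0y-Py|\le\delta^2$ on $T$. Let $\Gamma$ have independent centered Gaussian entries of variance $1/N$. Put
$$
T'=\Big\{\frac{y}{\delta+|y|}:y\in T\Big\},\qquad
Z(g)=\sup_{y\in T'}\big|\langle\Gamma Pg,\Gamma Py\rangle-\langle Pg,Py\rangle\big| .
$$
The set $T'$ is symmetric and lies in the unit ball. It also lies in $\delta^{-1}T$, so $w(T')\le W/\delta$.

Fix a unit vector $g\in E$. Splitting $Py$ along $g$ and its complement gives
$$
\langle\Gamma g,\Gamma Py\rangle-\langle g,y\rangle=(|\Gamma g|^2-1)\langle g,y\rangle+N^{-1/2}|\Gamma g|\,\langle G,y\rangle,
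$$
where $G$ is standard Gaussian in $E\cap g^\perp$ and independent of $\Gamma g$. By (A2) and homogeneity, for every $g\in\mathcal H$ and $1\le q\le N$,
$$
(\mathbb E Z(g)^q)^{1/q}\le C|g|\,N^{-1/2}(W/\delta+\sqrt q).
$$
Take $q=\max(1,\log|\mathcal V_n|)\le CW^2\delta^{-2}$. Bound the maximum over $v$ by the $\ell^q$ norm, and use Minkowski's inequality with $\|g_v\|_{L^1}\le2$. This gives
$$
\mathbb E\max_{v\in\mathcal V_n}\int_0^1Z(g_v(t))\,dt\le\frac{CW}{\delta\sqrt N}.
$$
By (A3), also $\mathbb E\sup_{y\in T}\big||\Gamma Py|-|Py|\big|\le CW/\sqrt N$.

For $N=\lceil CW^2\delta^{-4}\rceil$ with $C$ large, the two expectations sum to at most $\delta$. So both random quantities are at most $\delta$ for some realization. The omitted component $y-P_0y-Py$ adds at most $\delta^2$ to $|y|$, and at most $\delta|g_v(t)|$ to the integrand in (3.1). ∎

### 3.3. The Reduced Potential

With $\Pi$ from Lemma 3.3, define
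$$
\phi_L(\xi)=\min\{\phi(y):y\in K,\ \Pi y=\xi\}, \tag{3.2}
$$
with value $+\infty$ outside $\Pi K$. This function is convex and nonnegative, and vanishes at $0$. It is lower semicontinuous because $K$ is compact. Let $\mathcal R(\xi)$ denote any minimizer.

**Theorem 3.4 (Convex Dimension Reduction).** *Under Assumptions 2.1, there is a convex model with accuracy $\delta$ on $\mathcal B$ and with*
$$
L\le Cm\,\delta^{-4}\log^2(1/\delta)
$$
*internal variables. Its state $\xi_v$ determines the cell fields: $\sup_t|\mathcal R(\xi_v(t))-x_v(t)|\le\delta$ for all $v\in\mathcal B$. If $\phi$ is an indicator function, so is the reduced potential.*

*Proof.* We prove both error bounds with $C\delta$ in place of $\delta$, which suffices after rescaling $\delta$. Use the potential (3.2), for which the last assertion is immediate.

First let $v\in\mathcal V_n$. Write $x=x_v$, $g=g_v$, $\xi=\xi_v$, $y=\mathcal R(\xi)$ and $\gamma=B_Lv-\dot\xi\in\partial\phi_L(\xi)$. Since $x(t)\in K$, at almost every time
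$$
\langle\gamma,\Pi x-\xi\rangle\le\phi_L(\Pi x)-\phi_L(\xi)\le\phi(x)-\phi(y)\le\langle g,x-y\rangle .
$$
The error $\mathsf e=\xi-\Pi x=\Pi(y-x)$ satisfies $\dot{\mathsf e}=\Pi g-\gamma$. Therefore
$$
\tfrac12\tfrac{d}{dt}|\mathsf e|^2\le\langle\Pi g,\Pi(y-x)\rangle-\langle g,y-x\rangle=Q(g,y-x).
$$
Let $\mathcal E=\sup_t|\mathsf e|$. As $y-x\in T$, the first part of (3.1) gives $|y-x|\le\mathcal E+2\delta$. The second part then gives $\frac12\mathcal E^2\le3\delta(\mathcal E+3\delta)$. Hence $\mathcal E\le9\delta$.

Now let $v\in\mathcal B$, and take $v'$ from Lemma 3.1. That lemma applies to both models, because both are convex. Thus $|\xi_v-\Pi x_{v'}|\le15\delta$ and $|x_v-x_{v'}|\le6\delta$. By (3.1),
$$
|\mathcal R(\xi_v)-x_v|\le(15\delta+2\delta)+6\delta=23\delta .
$$
The reduced stress is $B_L^*\xi_v=B^*\mathcal R(\xi_v)$, so its error obeys the same bound. ∎

## 4. Approximation for Loads of Bounded Variation

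For more regular loads, the flow rule can be smoothed at a cost linear in the smoothing parameter. Smoothing creates slack in the convexity inequalities, and this slack absorbs the distortion of the measurements.

### 4.1. Smoothing and Sampling

Let $\phi_\delta$ be the Moreau envelope of $\phi$; see (A5). Let $x_v^\delta$ solve (2.2) with $\phi_\delta$ in place of $\phi$, and put $g_v^\delta=\nabla\phi_\delta(x_v^\delta)$.

**Lemma 4.1.** *For $v\in\mathcal B_{BV}$, $\sup_t|x_v^\delta-x_v|\le3\delta$.*

*Proof.* Drop the subscript $v$. Put $\mathsf e=x^\delta-x$ and $\mathcal E=\sup_t|\mathsf e|$, so that $\dot{\mathsf e}=g-g^\delta$. Since $g^\delta\in\partial\phi(x^\delta-\delta g^\delta)$, monotonicity gives
$$
\tfrac{d}{dt}|\mathsf e|^2\le2\delta\langle g-g^\delta,g^\delta\rangle\le\delta\big(|g|^2-|g^\delta|^2\big).
$$
The chain rule in Lemma 2.3(c) gives
$$
\int_0^t\big(|g|^2-|g^\delta|^2\big)=\int_0^t\langle\dot{\mathsf e},Bv\rangle+\phi_\delta(x^\delta(t))-\phi(x(t)).
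$$
The integral on the right is at most $\mathcal E$, by integration by parts. Since $\phi_\delta\le\phi$, the remaining difference is at most $\langle g^\delta(t),\mathsf e(t)\rangle\le2\mathcal E$. Hence $\mathcal E^2\le3\delta\mathcal E$. ∎

Fix $M$ loads in $\mathcal B_{BV}$ and the time step $h=1/\lceil\delta^{-2}\rceil$. For each index $\alpha=(v,j)$, put $x_\alpha=x_v^\delta(jh)$ and $g_\alpha=g_v^\delta(jh)$. For $jh<1$, let $\bar g_\alpha$ be the mean of $g^\delta_v$ on $[jh,(j+1)h]$. By Lemma 2.3(b) and (A5),
$$
|x_\alpha|\le1,\qquad|g_\alpha|\le2,\qquad|\bar g_\alpha-g_\alpha|\le h/\delta\le\delta .
$$
Let $o$ be an index with $j=0$, so that $x_o=g_o=0$.

List all the vectors $x_\alpha-x_\beta$, $g_\alpha-g_\beta$ and $\bar g_\alpha-g_\alpha$. Given $0<\eta\le1/4$, apply (A4) to their components orthogonal to $\operatorname{ran}B$. We obtain a map $\Pi$ of the form (2.4) with
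$$
N\le C\eta^{-2}\log(M/\delta),\qquad|Q(a,b)|\le\eta|a||b|\quad\text{for all listed }a,b. \tag{4.1}
$$
Put $\xi_\alpha=\Pi x_\alpha$, so that $|\xi_\alpha|\le2$.

We say that a maximal monotone operator $A_L$ *fits the data* if $0\in A_L(0)$ and there are vectors $p_\alpha$ with
$$
|p_\alpha-\Pi g_\alpha|\le2\delta,\qquad
\langle\gamma-p_\alpha,\xi-\xi_\alpha\rangle\ge-2\delta^2\quad\text{whenever }\gamma\in A_L(\xi). \tag{4.2}
$$

### 4.2. Restoring Monotonicity and Convexity

**Lemma 4.2.** *If $\eta\le\delta/2$, then a monotone $(5/\delta)$-Lipschitz vector field fits the data.*

*Proof.* Take $p_\alpha=\Pi g_\alpha+\delta\xi_\alpha$, and write $\Delta$ for the difference between two indices. By (A5), $\langle\Delta g,\Delta x\rangle\ge\delta|\Delta g|^2$. With (4.1), this gives
$$
\begin{aligned}
\langle\Delta p,\Delta\xi\rangle&\ge\delta|\Delta g|^2-\eta|\Delta g||\Delta x|+\delta(1-\eta)|\Delta x|^2\\
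&\ge\tfrac\delta2\big(|\Delta g|^2+|\Delta x|^2\big)\ge\tfrac\delta5|\Delta p|^2 .
\end{aligned}
$$
So the map $\xi_\alpha\mapsto\xi_\alpha-\frac{2\delta}5p_\alpha$ is well defined and nonexpansive. Extend it to a nonexpansive map $S$ by (A6). Then $A_L=\frac5{2\delta}(\mathrm{Id}-S)$ is monotone and $(5/\delta)$-Lipschitz, and $A_L(\xi_\alpha)=p_\alpha$. In particular $A_L(0)=0$. ∎

A convex potential requires an inequality around every cycle of data points, and errors could accumulate along long cycles. We control them by treating cycles as stationary Markov chains.

**Lemma 4.3.** *The subdifferential of a polyhedral convex function $\phi_L\ge0$ with $\phi_L(0)=0$ fits the data in each of the following cases:*

- *(a) $\eta\le c\,\delta^{5/4}$;*
- *(b) $\nabla\phi$ is $\Lambda$-Lipschitz and $\eta\le c\,\delta/\big((1+\Lambda)\log(1/\delta)\big)$.*

*Proof.* **Step 1: duality.** We seek numbers $f_\alpha$ and vectors $r_\alpha$ with $|r_\alpha|\le\delta$ such that
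$$
f_\alpha-f_\beta+\langle\Pi g_\alpha+r_\alpha,\xi_\beta-\xi_\alpha\rangle\le\delta^2\qquad\text{for all }\alpha,\beta. \tag{4.3}
$$
Average the left side against a probability distribution on pairs $(\alpha,\beta)$. By the minimax theorem (A7), it suffices to show that, for each distribution, the infimum of this average over $(f,r)$ is at most $\delta^2/2$.

If the two marginals differ, the infimum is $-\infty$. Otherwise the distribution is the law of $(\alpha_0,\alpha_1)$ for a stationary Markov chain $(\alpha_j)_{j\ge0}$. Write $x^j,g^j,\xi^j$ for the data at $\alpha_j$, and put
$$
\mathsf d=\mathbb E\big|\mathbb E[\xi^1-\xi^0\mid\alpha_0]\big|,\qquad \mathsf s^2=\mathbb E|g^1-g^0|^2,\qquad q_j=\tfrac1j\,\mathbb E\,Q(g^0,x^j-x^0).
$$
The infimum equals $\mathbb E\langle g^0,x^1-x^0\rangle+q_1-\delta\mathsf d$. By (A5) and stationarity, the first term is at most $-\frac\delta2\mathsf s^2$. It remains to prove
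$$
q_1\le\delta\mathsf d+\tfrac\delta2\mathsf s^2+\tfrac12\delta^2. \tag{4.4}
$$

**Step 2: a dyadic estimate.** Stationarity and the Markov property give
$$
\mathbb E|\xi^j-\xi^0|^2=-2\sum_{i<j}\mathbb E\big\langle\xi^0,\mathbb E[\xi^{i+1}-\xi^i\mid\alpha_i]\big\rangle\le4j\mathsf d .
$$
By (4.1), it follows that $\mathbb E|x^j-x^0|^2\le8j\mathsf d$. Bilinearity and stationarity give
$$
2j(q_j-q_{2j})=\mathbb E\,Q(g^j-g^0,x^{2j}-x^j)\le\eta\,\big(\mathbb E|g^j-g^0|^2\big)^{1/2}(8j\mathsf d)^{1/2}. \tag{4.5}
$$
Also $|q_j|\le4\eta/j$.

In case (a), use $(\mathbb E|g^j-g^0|^2)^{1/2}\le\min(j\mathsf s,4)$ and sum over all powers of two:
$$
q_1\le C\eta\sqrt{\mathsf d}\sum_{j=1,2,4,\dots}\min\big(\sqrt j\,\mathsf s,\,4/\sqrt j\big)\le C\eta\sqrt{\mathsf d\,\mathsf s}.
$$
Two applications of Young's inequality bound this by $\delta\mathsf d+\frac\delta2\mathsf s^2+C\eta^4\delta^{-3}$. This gives (4.4) for small $c$.

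In case (b), $|g^j-g^0|\le\Lambda|x^j-x^0|$, so (4.5) gives $q_j-q_{2j}\le4\eta\Lambda\mathsf d$. Summing up to the first power of two above $\delta^{-2}$ yields
$$
q_1\le C\eta\Lambda\log(1/\delta)\,\mathsf d+4\eta\delta^2,
$$
which again gives (4.4).

**Step 3: the potential.** Put $p_\alpha=\Pi g_\alpha+r_\alpha-r_o$, and replace $f_\alpha$ by $f_\alpha-f_o-\langle r_o,\xi_\alpha\rangle$. Then (4.3) holds with slopes $p_\alpha$, and $p_o=0$, $f_o=0$. Define
$$
F(\xi)=\max_\alpha\big(f_\alpha+\langle p_\alpha,\xi-\xi_\alpha\rangle\big),\qquad\phi_L=(F-\delta^2)_+ .
$$
We have $F\ge0$ and $F(\xi_\alpha)\le f_\alpha+\delta^2$. Hence $\phi_L(0)=0$ and
$$
\phi_L(\xi)\ge\phi_L(\xi_\alpha)+\langle p_\alpha,\xi-\xi_\alpha\rangle-2\delta^2 .
$$
Adding the subgradient inequality at $\xi$ gives (4.2). ∎

### 4.3. Approximation of the Dynamics

**Theorem 4.4.** *Under Assumptions 2.1, let $M$ loads in $\mathcal B_{BV}$ be given. Accuracy $\delta$ on these loads is achieved by:*

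- *(i) a monotone model with a Lipschitz vector field and $L\le m+C\delta^{-2}\log(M/\delta)$;*
- *(ii) a convex model with $L\le m+C\delta^{-5/2}\log(M/\delta)$;*
- *(iii) a convex model with $L\le m+C(1+\Lambda)^2\delta^{-2}\log^2(1/\delta)\log(M/\delta)$, if $\nabla\phi$ is $\Lambda$-Lipschitz.*

*Proof.* The dimensions follow from (4.1) and Lemmas 4.2 and 4.3. After rescaling $\delta$, it suffices to show that any operator fitting the data has accuracy $C\delta$.

Fix one of the loads $v$. Let $\hat x$ be the piecewise linear interpolant of $x_v^\delta$ on the time grid, and let $\bar v$ be the piecewise constant mean of $v$. Then $\|v-\bar v\|_{L^1}\le h$. Let $\xi$ be the reduced solution, and put $\gamma=B_Lv-\dot\xi$ and $\mathsf e=\xi-\Pi\hat x$. On the interval with index $\alpha$,
$$
\dot{\mathsf e}=B_L(v-\bar v)+(\Pi\bar g_\alpha-p_\alpha)+(p_\alpha-\gamma).
$$
The middle term has norm at most $4\delta$. Lemma 2.3(b) and (4.1) give $|p_\alpha-\gamma|\le C$ and $|\xi_\alpha-\Pi\hat x|\le2h$. So (4.2) implies
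$$
\langle p_\alpha-\gamma,\mathsf e\rangle\le2\delta^2+Ch\le C\delta^2 .
$$
Thus $\mathcal E=\sup_t|\mathsf e|$ satisfies $\mathcal E^2\le C\delta\mathcal E+C\delta^2$, and so $\mathcal E\le C\delta$. Finally, $|\hat x-x_v|\le h+3\delta$ by Lemma 4.1. ∎

**Corollary 4.5.** *Under Assumptions 2.1, accuracy $\delta$ on all of $\mathcal B_s$ is achieved by a monotone model with $C_{m,s}\delta^{-2-1/s}$ variables, and by a convex model with $C_{m,s}\delta^{-5/2-1/s}$ variables.*

*Proof.* By (A8), $\mathcal B_s$ contains a $\delta/4$-net with $\log M\le C_{m,s}\delta^{-1/s}$. Apply Theorem 4.4 to it with accuracy $\delta/2$. Then apply Lemma 2.3(a) to both models. ∎

**Remark 4.6.** For $J$ microstructures with the same $\mathsf C$ and $\mathsf H$, one may apply (4.1) to all their data at once, replacing $M$ by $JM$. The internal variables are then the same measurements for every microstructure. Only the flow rule depends on the material. ♦

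## 5. The Cost of Stability

Call a model *stable* if it assigns to each load a stress and a state $\xi_v(t)\in\mathbb R^L$ such that:

- $\xi_v(0)=0$;
- $\xi_v(t)$ depends only on $v|_{[0,t]}$;
- inequality (2.3) holds for $\xi$.

Every monotone model, and so every convex model, is stable.

Inequality (2.3) bounds the distance between two states from above by past work, and from below by future work. We build a laminate for which both bounds are tight. Any accurate stable model must then contain many nearly orthogonal states.

### 5.1. The Laminate

Take $d=3$, $k=4$, $\mathsf C=\mathrm{Id}$ and $\mathsf H=\mathrm{Id}$. Let $\mathbb S_0$ be the space of matrices $\operatorname{sym}(a\otimes e_3)$, with orthonormal coordinates $\sigma_0=\sigma_{33}$ and $\tau=\sqrt2(\sigma_{13},\sigma_{23})$.

Divide the range of $y_3$ into *bands* $n=2,3,\dots$ of thickness $t_n=1/(n(n-1))$. Divide band $n$ into $2^n$ equal layers labeled by $\omega\in\{0,1\}^n$, and set $\omega_0=0$.

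Band $n$ has $O(n^2)$ *operations* $o$. Each specifies a hyperplane $\{u_o(\omega)\cdot\chi=c_o\}$ in $\math$ $\mathbb R^4$. For $i\in\{1,2,3\}$ they are as follows.

- $\operatorname{set}(i,\pm)$ has $u_o=e_i$. Its level is $c_o=\pm\frac14$ if $i=1$, and $c_o=\pm1$ otherwise.
- $\operatorname{turn}(i,j,l)$, for $0\le j\le n$ and $1\le l\le2n$, has $c_o=0$ and $u_o=-\sin\vartheta\,e_i+\cos\vartheta\,e_4$. Here $\vartheta=l\pi/(2n)$ if $\omega_j=1$, and $\vartheta=\min(l,2n-l)\pi/(2n)$ if $\omega_j=0$.

Assign a unit vector $\theta_o\in\mathbb R^2$ to each operation, and one more, $\theta_n$, to the band. Space the directions of band $n$ equally in the middle half of an arc of length $t_n$, using disjoint arcs for different bands. With $\beta_n=cn^{-8}\le1$, we then have $1-\theta\cdot\theta'\ge\beta_n$ whenever $\theta$ belongs to band $n$ and $\theta'$ is any other direction.

Put
$$
R_n=20/\beta_n^2,\qquad h_n=R_n(\sigma_0-\theta_n\cdot\tau),\qquad\ell_n=(2/\beta_n)\,\theta_n^\perp\cdot\tau .
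$$
In layer $\omega$ of band $n$, let $\psi$ be the indicator function of the polyhedral cone defined by
$$
|u_o(\omega)\cdot\chi-c_o\sigma_0|\le R_n(\sigma_0-\theta_o\cdot\tau)\quad\text{for each operation }o\text{ of band }n, \tag{5.1}
$$
$$
\kappa(\chi_2-\chi_3)+|\chi_1-\kappa\ell_n|\le h_n\quad\text{for }\kappa=\pm1. \tag{5.2}
$$
This material satisfies Assumptions 2.1.

We generate solutions by prescribing a spatially constant stress in $\mathbb S_0$ and solving the flow rule in each layer. The plastic strain rate lies in $\mathbb S_0$ and depends only on $y_3$. After subtracting its mean, it is therefore a symmetric gradient. So we obtain the solution of (2.2) for the load $v=\dot\sigma+\int\dot\epsilon_p$.

The constraints can be engaged one direction at a time. Let $\theta$ be a direction of band $n$, and suppose that
$$
\sigma_0=1,\qquad|\chi|\le2,\qquad\tau=a\theta+b\theta^\perp,\quad0\le a\le1,\quad|b|\le\beta_n/2. \tag{5.3}
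$$
For any other direction $\theta'$, belonging to a band $n'$,
$$
1-\theta'\cdot\tau\ge\max(\beta_n,\beta_{n'})-\beta_n/2\ge\beta_{n'}/2 .
$$
The constraints attached to $\theta'$ thus have right side at least $10/\beta_{n'}$ and left side at most $4+4/\beta_{n'}$. They are inactive.

### 5.2. Writing and Reading States

Fix $n$. A *label* $a$ is a sign together with a set $S\subset\{1,\dots,n\}$. It determines the function $f_a(\omega)=\pm(-1)^{\sum_{j\in S}\omega_j}$. In the normalized $L^2$ norm on $\{0,1\}^n$, the quantity $\|f_a-f_b\|^2$ equals $4$ if $b=-a$ and $2$ if $b\ne\pm a$.

Let $D_I(v,v')$ denote the right side of (2.3), for the laminate, over a time interval $I$.

**Lemma 5.1.** *For $n\ge2$ and $s\ge1$ there are a time $t_*$, a number $\rho_*\in[n^{-C_s},1]$, and smooth loads $v_0$ and $v_{ab}^\pm$ in $\mathcal B_s$, indexed by labels $a\ne b$, with the following properties.*

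- *(a) On $[0,t_*]$, we have $v_{ab}^+=v_a$ and $v_{ab}^-=v_b$, where $v_a$ depends only on $a$.*
- *(b) $D_{[0,t_*]}(v_a,v_0)=\frac12\rho_*^2$.*
- *(c) $D_{[t_*,1]}(v_{ab}^+,v_{ab}^-)=-\frac12\rho_*^2\|f_a-f_b\|^2$.*

*Proof.* We describe piecewise linear paths of the state, and choose their speed and amplitude at the end. Once $\sigma_0$ has reached $1$, all paths satisfy (5.3). We use the identity
$$
D_I(v,v')=\tfrac12|x_v-x_{v'}|^2\Big|_{\partial I}+\int_I\langle g_v-g_{v'},x_v-x_{v'}\rangle\,dt. \tag{5.4}
$$

**Operations.** To execute $o$, hold $\sigma_0=1$ and move $\tau$ from $0$ to $\theta_o$ and back. The slab (5.1) shrinks to its hyperplane and then reopens. By the flow rule, $\chi$ is projected orthogonally onto that hyperplane in each layer of band $n$. The other bands remain elastic.

Suppose $\chi_4=0$. The operations $\operatorname{turn}(i,j,l)$, $l=1,\dots,2n$, project $(\chi_i,\chi_4)$ onto a sequence of lines. Consecutive lines meet at angle $\pi/(2n)$, and the final angle is $\pi\omega_j$. Together they multiply $\chi_i$ by $(-1)^{\omega_j}\cos^{2n}(\pi/2n)$ and restore $\chi_4=0$.

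Define $\operatorname{Write}(i,a)$ as follows. Starting from $\chi_i=\chi_4=0$, execute $\operatorname{set}(i,\pm)$ with the sign of $a$. Then, for $j=1,\dots,n$, execute the turns with index $j$ if $j\in S$, and those with index $0$ otherwise. Put
$$
\varrho=\cos^{2n^2}(\pi/2n)\in[c,1],\qquad r=\varrho/4 .
$$
The result is $\chi_1=rf_a$ if $i=1$, and $\chi_i=\varrho f_a$ if $i=2,3$.

At each operation, the distance to the hyperplane is the same in all layers of the band and for all labels. So the operation consists of three linear segments: approach, plastic flow and return.

**First stage.** In the run with label $a$, raise $\sigma_0$ elastically from $0$ to $1$, perform $\operatorname{Write}(1,a)$, and rest for one segment. In the reference run, stay at $x=0$ until that last segment, raise $\sigma_0$ to $1$ during it, and rest thereafter. Let $t_*$ be the end of this stage.

While the reference state is zero, the integrand in (5.4) is $\langle g,x\rangle$. This vanishes because the yield set is a cone. During the last segment, $g=0$ in both runs. Hence the work is $\frac12t_nr^2$.

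**Second stage.** Continue the runs with labels $a$ and $b$, calling them $+$ and $-$. In both, perform $\operatorname{Write}(2,a)$ and $\operatorname{Write}(3,b)$. These operations do not involve $\chi_1$. The two plastic flows therefore coincide, and the integrand in (5.4) vanishes.

Next, move the stress elastically to the start of the following path, and traverse the path for $0\le t\le r$:
$$
\sigma_0=1,\qquad h_n=2(\varrho-t),\qquad\ell_n=\pm(r-t).
$$
In layers with $f_a=f_b$, the left side of (5.2) is at most $2r<h_n$. There is no flow there, and the two runs have equal $\chi$.

In layers with $f_a=-f_b=\kappa$, the solution is
$$
\chi=\kappa\big(\pm(r-t),\ \varrho-t,\ -(\varrho-t),\ 0\big).
$$
To verify this, note that the constraint (5.2) with $-\kappa$ is inactive. The one with $\kappa$ consists of the two facets
$$
\Phi_\pm=\kappa(\chi_2-\chi_3)\pm(\kappa\chi_1-\ell_n)-h_n\le0 .
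$$
Both functions $\Phi_\pm$ vanish on both runs, and $-d\chi/dt=\nabla_\chi\Phi_\pm$ in run $\pm$. So the flow rule holds with multiplier one. The preceding elastic move is admissible by convexity, since its endpoints are admissible.

Because both runs lie on both facets, each plastic flow is orthogonal to the difference of the states. The integrand in (5.4) vanishes again. At $t=r$ the two states coincide. The work in the second stage is therefore $-\frac12t_nr^2\|f_a-f_b\|^2$.

**Speed and amplitude.** Each run has $O(n^2)$ segments, with strain increments at most $CR_n$. Give all segments the same duration. Traverse each using a fixed smooth increasing parametrization that is flat at both ends; rate independence permits this. The resulting loads have $C^s$ norm at most $n^{C_s}$.

The yield sets are cones, so multiplying a load by $\lambda>0$ multiplies the solution by $\lambda$. Take $\lambda=n^{-C_s}$ and $\rho_*=\lambda r\sqrt{t_n}$, and enlarge $C_s$. ∎

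### 5.3. The Lower Bound

**Theorem 5.2.** *For the laminate of Subsection 5.1, every $s\ge1$ and all sufficiently small $\delta$, there is a set of at most $C\delta^{-4}$ loads in $\mathcal B_s$ on which every stable model of accuracy $\delta$ has*
$$
L\ge\delta^{-2}\big(\log(1/\delta)\big)^{-C_s}.
$$

*Proof.* Take $n=\lceil2\log_2(1/\delta)\rceil$ and the loads of Lemma 5.1. There are at most $C4^n\le C\delta^{-4}$ of them. Each has $L^1$ norm at most one, so the model's work integrals differ from $D_I$ by at most $4\delta$.

By causality, the model's state at $t_*$ depends only on the label written in the first stage. Call it $\xi_a$, and let $\xi_0$ be the state in the reference run. Put $\zeta_a=(\xi_a-\xi_0)/\rho_*$ and $\varepsilon=8\delta/\rho_*^2$. Then $\delta\le\varepsilon\le\delta n^{C_s}$, so $\varepsilon\le1/4$ for small $\delta$. Applying (2.3) on the two stages gives
$$
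|\zeta_a|^2\le1+\varepsilon,\qquad|\zeta_a-\zeta_b|^2\ge\|f_a-f_b\|^2-\varepsilon .
$$

Taking $b=-a$ yields $|\zeta_a|^2\ge1/2$ and, by the parallelogram law, $|\zeta_a+\zeta_{-a}|^2\le5\varepsilon$. For $b\ne\pm a$, each of the four products $\langle\zeta_{\pm a},\zeta_{\pm b}\rangle$ is at most $3\varepsilon/2$. Their sum is
$$
\langle\zeta_a+\zeta_{-a},\zeta_b+\zeta_{-b}\rangle\ge-5\varepsilon .
$$
Hence $|\langle\zeta_a,\zeta_b\rangle|\le10\varepsilon$.

Let $G$ be the Gram matrix of the $J=2^n$ vectors with positive labels. Since $J\ge\varepsilon^{-2}$,
$$
L\ge\operatorname{rank}G\ge\frac{(\operatorname{tr}G)^2}{\operatorname{tr}G^2}\ge\frac{J^2/4}{2J+100J^2\varepsilon^2}\ge\frac1{408\,\varepsilon^2}.
$$
This is the claimed bound. ∎

Theorems 4.4(i) and 5.2 together determine the optimal rate.

**Corollary 5.3.** *Let $d=3$, and fix $s\ge1$ and $q\ge5$. Consider the number of internal variables that a monotone model needs for accuracy $\delta$. Its worst case, over materials satisfying Assumptions 2.1 and over sets of at most $\delta^{-q}$ loads in $\mathcal B_s$, is $\delta^{-2}$ up to powers of $\log(1/\delta)$.*

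**Remark 5.4.** Without stability, $O(\delta^{-1/s})$ variables suffice on all of $\mathcal B_s$. Store $t$ and the moments $\int_0^tr^j\bar\epsilon(r)\,dr$ for $j<J$; these obey an ODE driven by $\bar\epsilon$. Together with $\bar\epsilon(t)$, they determine the $L^2(0,t)$ projection of $v$ onto polynomials of degree at most $J$. Applying $\Psi_0$ to this projection gives error $C_{m,s}J^{-s}$, by (A8) and Lemma 2.3(a). A cutoff for $t\le\delta$ makes the readout continuous. The bound in Theorem 5.2 is thus a cost of stability, rather than of the amount of history that must be remembered. ♦

## 6. Conclusion

A small-strain composite with quadratic stored energy and convex flow potential can be replaced by a material of the same class with polynomially many internal variables. The bound holds in every dimension and is uniform over microstructures. For monotone models and polynomially many smooth loads, the optimal exponent is $2$.

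We have not shown that the exponents $4$ and $5/2$ for convex models are optimal. The lower bound uses specially designed yield cones, so particular constituents may admit smaller models. We also do not bound the cost of representing or learning the reduced potential, nor prove that it can be chosen continuously in the microstructure. These are the remaining steps toward a convex version of the material-dependent architecture of [5].

## Appendix A. Standard Results Used

Items (A1)–(A4) can be found in [23]. In (A2) and (A3), $G$ is a standard Gaussian vector, and $\Gamma$ has $N$ rows and independent centered Gaussian entries of variance $1/N$.

**(A1) Dudley's inequality.** $w(S)\le C\int_0^{\operatorname{diam}S}\sqrt{\log\mathcal N(S,r)}\,dr$, where $\mathcal N(S,r)$ is the covering number at radius $r$.

**(A2) Gaussian moments.** If $S$ is symmetric and lies in the unit ball, then $\sup_{y\in S}|\langle G,y\rangle|$ has $L^q$ norm at most $w(S)+C\sqrt q$. If $|g|=1$ and $1\le q\le N$, then $|\Gamma g|^2-1$ has $L^q$ norm at most $C\sqrt{q/N}$.

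**(A3) Matrix deviation.** For bounded symmetric $S$, $\mathbb E\sup_{y\in S}\big||\Gamma y|-|y|\big|\le Cw(S)/\sqrt N$.

**(A4) Johnson–Lindenstrauss lemma.** Given $J\ge2$ vectors and $0<\eta\le1/2$, there is a linear map $\Gamma$ from their span to $\mathbb R^N$, with $N\le C\eta^{-2}\log J$, such that $|\langle\Gamma a,\Gamma b\rangle-\langle a,b\rangle|\le\eta|a||b|$ for all $a,b$ among them.

**(A5) Moreau envelope** [6]. The function $\phi_\delta(x)=\min_y\{\phi(y)+|x-y|^2/(2\delta)\}$ is convex and at most $\phi$. Its gradient is $1/\delta$-Lipschitz, and is $\Lambda$-Lipschitz if $\nabla\phi$ is. With $g=\nabla\phi_\delta(x)$ and $g'=\nabla\phi_\delta(x')$,
$$
g\in\partial\phi(x-\delta g),\qquad\phi_\delta(x')\ge\phi_\delta(x)+\langle g,x'-x\rangle+\tfrac\delta2|g'-g|^2 .
$$

**(A6) Kirszbraun's theorem.** A nonexpansive map from a subset of a Euclidean space into that space has a nonexpansive extension to the whole space.

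**(A7) Minimax theorem.** If $F$ is continuous and separately affine on $X\times Y$, with $X$ convex and $Y$ compact convex in Euclidean spaces, then $\inf_X\max_YF=\max_Y\inf_XF$.

**(A8) Smooth functions** (Kolmogorov–Tikhomirov; Jackson). In the uniform norm, $\log\mathcal N(\mathcal B_s,r)\le C_{m,s}r^{-1/s}$. Each $v\in\mathcal B_s$ is uniformly within $C_{m,s}J^{-s}$ of a polynomial of degree at most $J$.
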